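# An exact fluctuation–dissipation theorem for learning, and its converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the computation performed by a learner be inferred from its steady error on a moving target? We study this question for samples arriving as a Poisson process whose intensity is stationary, bounded, and bounded away from zero. Suppose a Bayesian learner forgets each sample after an independent exponential time. Under a mild integrability condition on the prior, its tracking error is exactly its static learning curve, averaged over the filtered stimulus, plus a term that does not depend on the prior. We then consider arbitrary learners with exponentially fading memory. Their steady errors under arbitrarily weak and slow periodic modulations of the target and the sampling rate determine their mean log-predictions after almost every history. If such a learner obeys the identity and has no instantaneous noise, then these predictions are those of a forgetful Bayesian learner with a unique prior. Finally, for a target diffusing in a smooth convex potential and observed in Gaussian noise, we show that the optimal filter's error matches the static learning curve within a factor of three in every dimension.

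## 1 Introduction

Organisms rarely get to study a world that stands still. A fly adjusts its visual code while the statistics of motion change (Fairhall et al., 2001), and a rat divides its time between feeders whose reward rates are being reset (Gallistel et al., 2001). Models of learning, however, are usually compared through their *learning curves*, which record how the error on a fixed target falls with the number of samples. These curves are transients, and they are hard to measure.

Nemenman (2005) proposed letting the target move and measuring the steady error instead. By analogy with the fluctuation–dissipation theorem, he argued that this error should reveal the learning curve, and through it the type of learner. The argument rests on a postulated Langevin equation for the error, and it yields scaling exponents. It leaves three questions open. Is there an actual identity between the two kinds of error? Which learners obey it? How much of a learner can stationary measurements determine?

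Later work on drifting distributions has concentrated on bounds. Minimax rates are known for classes of finite VC dimension (Barve and Long, 1997) and for discrete and smooth densities (Mazzetto and Upfal, 2023). There are also general guarantees for windowed and weighted estimators (Huang and Wang, 2023; Brock and Nagler, 2026). These results bound the error by an estimation term plus a drift term, up to constants or logarithms, and they do not address identification of the learner. On the static side, even the exact prior-averaged learning curve in Gaussian noise is now known not to determine the prior (*A counterexample to the MMSE conjecture*, 2026).

We answer the three questions for Poisson sampling. Theorem 1 gives an identity for Bayesian learners that forget at random. It applies to finite parameter, nested, and field-theoretic priors, and the target's motion need not be slow, Markovian, or reversible. Theorem 2 shows that steady errors determine the mean log-predictions of every learner with exponentially fading memory. Theorem 3 is the converse of Theorem 1: for such learners without instantaneous noise, the identity forces both Bayes' rule and independent forgetting, at the level of mean log-predictions. Bayesian inference thus plays the part that equilibrium plays in the physical theorem.

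We also recover Nemenman's exponents, with exact prefactors, for learning curves that follow a power law, and we compare with the optimal filter in a Gaussian model. The longer proofs are in the Appendices, where the tools borrowed from elsewhere are credited.

## 2 The basics of tracking

Samples take values in a set $\mathcal X$, which is either $[0,1]$ or finite. We write $dx$ for the uniform probability measure on it, and $|g|=\int g\,dx$ for $g\ge0$.

A *stimulus* is a jointly measurable random function $\lambda_t(x)$, stationary in $t$, with values in some compact subinterval of $(0,\infty)$. Periodic functions are included by giving them a uniformly random phase. Given $\lambda$, the samples form a Poisson process with intensity $\lambda_t(x)\,dt\,dx$. We call $r_t=|\lambda_t|$ the *sampling rate* and $Q_t=\lambda_t/r_t$ the *target*.

The *history* $\eta_t$ lists the pairs $(a,y)$ of age and value for all samples received before time $t$. A *learner* turns the history into a probability density $q_t$. Its rule does not depend on $t$, and it may use internal noise independent of the stimulus. Its mean log-prediction, taken with a minus sign, is

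$$h(x;\eta)=\mathbb E[-\log q_t(x)\mid \eta_t=\eta].$$

Two learners are *equivalent* if their functions $h$ agree for almost every $x$ and almost every history of each finite size. The *steady error* per unit time is

$$\mathcal E[\lambda]=\mathbb E\big[r_t\,D_{\rm KL}(Q_t\|q_t)\big]=L[\lambda]-\mathbb E\,S(\lambda_t), \tag{1}$$

where

$$L[\lambda]=\mathbb E\int\lambda_t(x)\,h(x;\eta_t)\,dx,\qquad S(g)=-\int g\log\frac g{|g|}\,dx .$$

A *forgetting curve* $w$ is the survival function of a positive random lifetime with finite mean $T=\int_0^\infty w$. It defines the *filtered stimulus*

$$\mu_t(x)=\int_0^\infty w(a)\,\lambda_{t-a}(x)\,da=N_t\,\bar Q_t(x),\qquad N_t=|\mu_t|. \tag{2}$$

Given $w$, the *learning curve* and the *Occam factor* of a learner are defined from constant stimuli alone:

$$\Lambda(Q;N)=\frac{\mathcal E[rQ]}{r}\bigg|_{r=N/T},\qquad \mathcal D(NQ)=\int_0^N\Lambda(Q;n)\,dn. \tag{3}$$

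The terminology follows Bialek, Nemenman and Tishby (2001) and Nemenman (2005). We write $\partial_g\mathcal D(\mu)$ for the derivative of $\mathcal D$ at $\mu$ in the direction $g$.

## 3 Different models of a learner

### 3.1 Bayesian learners that forget

A prior $\mathcal P$ on densities $Q(x|\alpha)$ has marginal likelihoods

$$m_n(x_1,\dots,x_n)=\int\mathcal P(d\alpha)\prod_{i=1}^nQ(x_i|\alpha),\qquad m_0=1 .$$

We call the prior *admissible* if $\int|\log m_n|\,dx_1\cdots dx_n$ is finite and grows at most exponentially in $n$.

This holds whenever the prior gives positive probability to densities with an integrable logarithm. Indeed, suppose $\int|\log Q(x|\alpha)|\,dx\le B$ on a set $A$ with $\mathcal P(A)>0$. Jensen's inequality and $\log m_n\le m_n$ give

$$\int|\log m_n|\le1-\log\mathcal P(A)+nB .$$

In particular, the Fourier, nested Fourier, and field-theoretic priors of Nemenman (2005) are admissible.

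The *forgetful Bayesian learner* $(\mathcal P,w)$ keeps each sample for an independent lifetime with survival function $w$. When its memory $M$ holds $n$ values, it predicts

$$q(x|M)=m_{n+1}(M,x)/m_n(M).$$

For this learner, $\Lambda(Q;N)$ is the ordinary Bayesian learning curve after a Poisson number of samples with mean $N$. Exponential lifetimes describe, for example, samples stored in molecules that decay at a constant rate.

### 3.2 Learners with fading memory

For the inverse problem we assume no particular mechanism. A learner has *fading memory* if there are $C,c>0$ such that, for all $x$ and all histories $\eta'\subset\eta$,

$$|h(x;\emptyset)|\le C,\qquad |h(x;\eta)-h(x;\eta')|\le C\sum_{(a,y)\in\eta\setminus\eta'}e^{-ca}. \tag{4}$$

The learner may otherwise use the order and timing of the samples in any way.

By Jensen's inequality $\int e^{-h(x;\eta)}dx\le1$, with equality exactly when the prediction is a deterministic function of $\eta$. A learner has *no instantaneous noise* if this integral equals 1 for the empty history, and tends to 1 whenever the ages in a finite history tend to zero with the values fixed. In words, the noise needs time to act.

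A forgetful Bayesian learner has both properties if $w$ has an exponential tail and the log-densities in its prior are uniformly bounded.

The same is true for $Q\propto e^{-\phi}$ with $\phi$ a continuous Gaussian field of variance at most $\sigma^2$. Here every posterior is a log-concave reweighting of the prior, and $\log Q(x)$ is $2\sigma$-Lipschitz in the Cameron–Martin norm. Gaussian concentration (Bakry and Émery, 1985; Feyel and Üstünel, 2000) therefore keeps the posterior ratio $\mathbb E[Q(x)Q(y)]/(\mathbb EQ(x)\,\mathbb EQ(y))$ between $e^{-4\sigma^2}$ and $e^{8\sigma^2}$. This ratio is the factor by which a sample at $y$ changes the prediction at $x$.

## 4 Tracking a changing target

### 4.1 The fluctuation–dissipation theorem

**Theorem 1.** *For every admissible prior, every forgetting curve, and every stimulus, the forgetful Bayesian learner satisfies*

$$\mathcal E[\lambda]=\mathbb E\big[r_tD_{\rm KL}(Q_t\|\bar Q_t)\big]+\mathbb E\big[\partial_{\lambda_t}\mathcal D(\mu_t)\big]. \tag{5}$$

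*For exponential forgetting, $w(a)=e^{-a/T}$, this becomes*

$$\mathcal E[\lambda]=\mathbb E\big[r_tD_{\rm KL}(Q_t\|\bar Q_t)\big]+\frac1T\,\mathbb E\big[N_t\,\Lambda(\bar Q_t;N_t)\big]. \tag{6}$$

*If the sampling rate is also constant, then*

$$\mathbb E\,D_{\rm KL}(Q_t\|q_t)=\mathbb E\,D_{\rm KL}(Q_t\|\bar Q_t)+\mathbb E\,\Lambda(\bar Q_t;rT). \tag{7}$$

*Proof.* Given the stimulus, the memory at time $t$ is a Poisson process on $\mathcal X$ with intensity $\mu_t$. Put $F_n=-\log m_n$ and define the mean free energy

$$\Phi(\mu)=e^{-\int\mu}\sum_{n\ge0}\frac1{n!}\int F_n(x_1,\dots,x_n)\prod_{i=1}^n\mu(x_i)\,dx_i .$$

By admissibility, the series and its derivatives converge uniformly on uniformly bounded sets of functions $\mu$. Termwise differentiation gives the standard perturbation formula (Last and Penrose, 2017)

$$\partial_g\Phi(\mu)=\int g(x)\,\mathbb E_\mu[F(M,x)-F(M)]\,dx=-\int g(x)\,\mathbb E_\mu\log q(x|M)\,dx .$$

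For $\mu=N\bar Q$ we also have $\partial_gS(\mu)=-\int g\log\bar Q$. Hence

$$\partial_g(\Phi-S)(\mu)=\int g(x)\,\mathbb E_\mu\log\frac{\bar Q(x)}{q(x|M)}\,dx. \tag{8}$$

With $g=\bar Q$, the right side is $\Lambda(\bar Q;N)$. Since $\Phi-S$ vanishes as $N\to0$, it follows that $\mathcal D=\Phi-S$. Now take $\mu=\mu_t$ and $g=\lambda_t$ in (8), add $r_tD_{\rm KL}(Q_t\|\bar Q_t)$, and average over the stimulus. This proves (5).

For exponential forgetting, $\mu_t(x)$ is Lipschitz in $t$ with derivative $\lambda_t(x)-\mu_t(x)/T$. Apply the chain rule under the integrals in $S$ and in each term of $\Phi$. This gives

$$\mathcal D(\mu_1)-\mathcal D(\mu_0)=\int_0^1\Big[\partial_{\lambda_t}\mathcal D(\mu_t)-\frac{N_t}{T}\Lambda(\bar Q_t;N_t)\Big]dt. \tag{9}$$

All terms are bounded, and the left side has mean zero by stationarity. Thus (5) becomes (6), and (7) is a special case. ∎

The last step, that a state function cannot drift in a steady state, also underlies the relations of Yaida (2019) for stochastic gradient descent. Similar potentials appear in continuous-time regret analysis (Kwon and Mertikopoulos, 2017). In our setting the state function exists because of Bayes' rule, and it is the integral of the learning curve.

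The first term on the right of (7) is known once the stimulus and $T$ are known. The second involves fixed targets only. It is minimized by taking the prior to be the law of $\bar Q_t$. So the best prior for a fluctuating world is the distribution of the filtered target, which in general differs from that of the target itself.

### 4.2 Determining the learner

Constant stimuli cannot identify a general learner. On the three symbols $\mathbb Z/3$, consider a learner that looks at the latest sample $y$, if its age is below 1, and gives probability $1/2$ to $y+1$ and $1/4$ to each other symbol. Otherwise it predicts uniformly. Replacing $y+1$ by $y-1$ gives a different learner. The two have the same error on every fixed target at every time, because $\sum_yQ(y)Q(y+1)=\sum_yQ(y)Q(y-1)$.

Very little motion removes every such ambiguity. Fix one constant stimulus $\lambda_*(x)$ and any $\varepsilon$ with $0<\varepsilon<\inf\lambda_*$. Call $\lambda_*+u$ *gentle* if

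- $u_t(x)$ is a periodic trigonometric polynomial in $t$ with bounded coefficients, possibly including a constant term;
- $\sup|u|<\varepsilon$;
- all angular frequencies of $u$ are smaller than $\varepsilon$ in absolute value.

Both the target and the sampling rate may vary.

**Theorem 2.** *Two learners with fading memory that have the same steady error on all gentle stimuli are equivalent.*

The proof is in Appendix A. One number is recorded per stimulus, with no time resolution. These numbers nevertheless fix the mean log-prediction after almost every history, and with it every transient learning curve.

### 4.3 Which learners obey the theorem?

By (3), every term in (5) and (6) is defined for an arbitrary learner, so the relations can be tested without guessing a prior.

**Theorem 3.** *Consider a learner with fading memory and no instantaneous noise. Let $w$ be a forgetting curve with an exponentially decaying tail. The following are equivalent.*

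1. *Relation (5) holds for all gentle stimuli.*
2. *Relation (5) holds for all stimuli.*
3. *The learner is equivalent to the forgetful Bayesian learner $(\mathcal P,w)$ for some admissible prior $\mathcal P$.*

*The prior, viewed as a law on densities, is unique. For exponential $w$, relation (5) may be replaced by (6).*

The proof is in Appendix B. Two features of the statement cannot be removed.

First, some condition on the noise is needed. A learner that tosses a coin to choose between two priors obeys (5), since the relation is preserved by averaging. If the two priors have different $m_1$, then $\int e^{-h(x;\emptyset)}dx<1$, and the learner is equivalent to no Bayesian one.

Second, the sampling rate must be varied. Take exponential forgetting and $q(x|M)\propto v(M,x)$, where $v$ is any symmetric function with bounded logarithm. Then $-\log q$ differs from an increment of $-\log v$ by a term independent of $x$. At a constant rate $\int(\lambda_t-\mu_t/T)\,dx=0$, so this term drops out of the stationarity argument, and (7) holds. Yet $v$ can be chosen so that seeing a symbol makes it less probable, which no prior allows.

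Theorem 3 also shows that noise is unavoidable under (6). After one sample $y$ of age $a$,

$$\int e^{-h}\,dx=\int q(x|y)^{w(a)}\,m_1(x)^{1-w(a)}\,dx .$$

For $0<w(a)<1$, this equals 1 only if $q(\cdot|y)=m_1$. If that holds for almost all $y$, then $m_2=m_1\otimes m_1$, and the prior is a point mass. Thus a learner with fading memory that obeys (6) and learns anything at all must itself fluctuate.

### 4.4 Scaling laws

Nemenman (2005) labels a learning curve $\Lambda\propto N^{-1/(\nu-1)}$ by the exponent $\nu$, which is 2 for finite parameter learners and 3 for the simplest field theory. We take such a law as a hypothesis and let the learner choose its memory time.

**Corollary 4.** *Let $r=1$, and let $Q_\theta=Q_0+\theta g$, $|\theta|\le1$, $g\ne0$, be densities bounded above and away from zero. Put $J(\theta)=\int g^2/Q_\theta$. Suppose that an admissible prior satisfies*

$$N^{1/(\nu-1)}\Lambda(Q_\theta;N)\to C(\theta)$$

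*uniformly in $\theta$, with $\nu>1$ and $C$ positive and continuous. Let $\mathcal E^*$ be the infimum over $T$ of the steady error under exponential forgetting, and let $\langle\cdot\rangle$ denote stationary averages.*

*If $\theta_t$ is reflected Brownian motion on $[-1,1]$ with variance $\Omega$ per unit time, then as $\Omega\to0$,*

$$\mathcal E^*\sim\nu\left(\frac{\langle C\rangle}{\nu-1}\right)^{\frac{\nu-1}{\nu}}\left(\frac{\langle J\rangle\,\Omega}{4}\right)^{\frac1\nu}.$$

*If $\theta_t=\mathcal A\sin\omega t$ with fixed $0<\mathcal A\le1$, then as $\omega\to0$,*

$$\mathcal E^*\sim(2\nu-1)\left(\frac{\langle C\rangle}{2\nu-2}\right)^{\frac{2\nu-2}{2\nu-1}}\left(\frac{\langle J\dot\theta^2\rangle}{2}\right)^{\frac1{2\nu-1}}.$$

The proof is in Appendix C. The exponents are those that Nemenman predicted for the squared error.

### 4.5 Comparing with the ideal observer

An ideal observer knows the law of the motion and has no internal noise, so we should not expect it to obey the exact identity. In a standard model it obeys an approximate one.

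Let $\mathcal P=e^{-U}$ be a probability density on $\mathbb R^d$, with $U$ convex, twice continuously differentiable, and of bounded Hessian. The target moves in equilibrium with $\mathcal P$ and is observed in white noise:

$$d\theta_t=-\tfrac\Omega2\nabla U(\theta_t)\,dt+\sqrt\Omega\,dW_t,\qquad dY_t=\theta_t\,dt+dB_t .$$

Here $W$ and $B$ are independent Brownian motions. Let $e_{\rm opt}$ be the least mean square error for $\theta_t$ given all past observations. Let ${\rm mmse}(N)$ be the least mean square error for a fixed $\theta\sim\mathcal P$ observed for a time $N$, that is, the static learning curve.

**Theorem 5.** *For every such $U$, every $d$, and every $\Omega>0$, with $N=2/\sqrt\Omega$,*

$$\tfrac23\,{\rm mmse}(N)\le e_{\rm opt}\le3\,{\rm mmse}(N).$$

*The upper bound is met by applying the static Bayes estimator to an exponentially weighted average of the observations.*

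The proof, in Appendix D, uses the Gaussian form of (7). Because the constants do not depend on $d$, the bounds are uniform in the cutoff for field theories with a convex action of this kind.

## 5 Discussion

The analogy between learning and statistical physics holds as an equality. For a Bayesian learner that forgets at random, static learning curves determine the error on every stationary stimulus in our class. Among learners with exponentially fading memory and no instantaneous noise, this property singles out the Bayesian ones, up to equivalence.

One consequence can be tested without knowing either the prior or the forgetting curve. The proof of Theorem 1 gives $L[\lambda]=\mathbb E\,\partial_{\lambda_t}\Phi(\mu_t)$. Expand this for $\lambda=\lambda_*+\epsilon u$, with $u$ bounded and stationary. Every second order term is built from averages $\mathbb E\,B(u_s,u_t)$ with $B$ a symmetric bilinear form, and these are even in $s-t$. Hence playing a weak stimulus backwards changes the steady error of a forgetful Bayesian learner by only $O(\epsilon^3)$. This is an analog of Onsager reciprocity. With three feeders, for example, one could rotate the reward rates in the two directions and compare.

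The results have several limits.

1. Theorems 2 and 3 use exact errors and analytic continuation. They give no bound on the length of an experiment.
2. They identify mean log-predictions, not the internal mechanism or the full law of the noise.
3. Power-law forgetting with a finite mean lifetime is covered by Theorem 1, but not by its converse.
4. Corollary 4 assumes the static power law. It does not derive it for any particular prior.

## Appendix A. Expanding the error in the stimulus

We use the expansion of a Poisson functional around zero intensity (Reiman and Simon, 1989; Błaszczyszyn, 1995). Probing such kernels with sums of sinusoids is familiar in neuroscience (Victor and Shapley, 1980), where the full time course of the response is recorded. We have only time averages, as in the periodic orbit theorem of Livšic (1972).

With $c$ as in (4), let $\mathcal O$ be the set of bounded measurable complex functions $z$ with

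$$\sup\,(|z|-\operatorname{Re}z)<c/2,$$

where $|z|$ now denotes the pointwise modulus. This set is open and convex in the supremum norm, and it contains all bounded nonnegative functions, including 0.

Call a functional $G$ of periodic stimuli *regular* if it has the following two properties.

- For each period, $G$ extends holomorphically to the functions in $\mathcal O$ with that period, and $G[0]=0$.
- Its Taylor term of degree $j+1$ at 0 is the average over $t$ of

$$\frac1{j!}\int G_j(x;a_1,y_1,\dots,a_j,y_j)\,\lambda_t(x)\,dx\prod_{i=1}^j\lambda_{t-a_i}(y_i)\,da_i\,dy_i. \tag{10}$$

The kernels $G_j$ must be independent of the period, symmetric in the pairs $(a_i,y_i)$, and bounded by $C_je^{-c_j\max_i a_i}$ for some $C_j,c_j>0$.

**Lemma A1.** *For a learner with fading memory, $L$ is regular, with kernels*

$$h_j(x;\eta)=\sum_{\eta'\subset\eta}(-1)^{j-\#\eta'}h(x;\eta'),\qquad\#\eta=j. \tag{11}$$

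*Proof.* Let $f$ depend only on the samples of age at most $n$, and grow at most linearly in their number. For a bounded complex $z(a,y)$, define

$$\langle f\rangle_z=e^{-\int z}\sum_{j\ge0}\frac1{j!}\int f(a_1,y_1,\dots,a_j,y_j)\prod_iz(a_i,y_i)\,da_i\,dy_i ,$$

with all ages integrated over $(0,n]$. This is entire in $z$ and does not change if $n$ is increased. For $z\ge0$ it is the Poisson expectation of $f$.

Let $h^{(n)}$ be $h$ evaluated on the samples of age at most $n$. By (4), $|h^{(n)}-h^{(n-1)}|$ is at most $Ce^{-c(n-1)}$ times the number of samples with age in $(n-1,n]$. Comparison with the Poisson law of intensity $|z|$ gives, for $z\in\mathcal O$,

$$\big|\langle h^{(n)}-h^{(n-1)}\rangle_z\big|\le C\|z\|_\infty\,e^{-c(n-1)}\,e^{cn/2}.$$

So $\langle h^{(n)}\rangle_z$ converges uniformly in $x$ and on bounded subsets of $\mathcal O$. Set $z(a,y)=\lambda_{t-a}(y)$, multiply by $\lambda_t(x)$, integrate over $x$, and average over $t$. The limit is holomorphic in $\lambda$, and by (4) it equals $L[\lambda]$ for actual stimuli.

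Multiplying out $e^{-\int z}$ shows that the $n$th approximation has the Taylor terms (10), with kernels (11) restricted to ages at most $n$. Pairing the subsets in (11) that differ only in the oldest sample gives $|h_j|\le2^jCe^{-c\max a_i}$. The Taylor terms therefore converge to the claimed ones. ∎

**Lemma A2.** *If a regular functional vanishes on all gentle stimuli, then its kernels vanish almost everywhere.*

*Proof.* Fix a period. Let $V$ be the real space of trigonometric polynomials with that period, bounded coefficients, and frequencies below $\varepsilon$. The gentle stimuli in $V$ form a nonempty open subset of the convex set $V\cap\mathcal O$, on which $G$ is real analytic. So $G$ vanishes on all of $V\cap\mathcal O$, and in particular near 0. The symmetric multilinear form of each Taylor term then vanishes on $V$ and on its complexification.

Take $k=j+1$ points $(t_i,x_i)$ with distinct times. Let $K$ be the value of $G_j$ when $x$ is the value of the latest point and the history consists of the other points, with ages measured from the latest time. The function $K$ is symmetric, invariant under time translation, and exponentially small in $\max t_i-\min t_i$.

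Evaluate the $k$-linear form on the functions $g_i(x)e^{\mathrm i\omega_it}$. Here the $g_i$ are bounded, and the $\omega_i$ are rational with $|\omega_i|<\varepsilon$ and $\sum\omega_i=0$, so the functions share a period. Symmetrizing (10) produces one integral for each choice of the latest point. The integrand is translation invariant, so these integrals combine into

$$\frac1{k!}\int_{t_k=0}K\,\prod_{i=1}^kg_i(x_i)\,e^{\mathrm i\omega_it_i}\;dx_1\cdots dx_k\,dt_1\cdots dt_{k-1}=0 .$$

By the exponential decay, the left side is real analytic in $(\omega_1,\dots,\omega_{k-1})$. It vanishes on a dense subset of a neighborhood of 0, and hence everywhere. Since the $g_i$ are arbitrary, uniqueness of the Fourier transform gives $K=0$ almost everywhere. For $k=1$ the same conclusion follows from constant functions alone. ∎

*Proof of Theorem 2.* Use a constant $c$ valid for both learners. The entropy term in (1) does not depend on the learner, so the difference of the two functionals $L$ vanishes on gentle stimuli. By the lemmas, the kernels $h_j$ agree almost everywhere. Inverting (11) gives

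$$h(x;\eta)=\sum_{\eta'\subset\eta}h_{\#\eta'}(x;\eta'), \tag{12}$$

so the learners are equivalent. ∎

## Appendix B. From the relation to the prior

We prove Theorem 3.

Assume statement 3. For both learners, $L[\lambda]$ is the limit of its values on truncated histories. This follows from (4) for the given learner, and from continuity of the derivative of $\Phi$ for the Bayesian one. So all their steady errors agree, and Theorem 1 gives statement 2, as well as (6) when $w$ is exponential. Statement 2 trivially implies statement 1. It remains to derive statement 3 from statement 1.

**A free energy.** Let $\ell(g)=L[g]$ for time-independent $g$. By Lemma A1, $\ell$ is holomorphic on $\mathcal O$ and $\ell(0)=0$. So

$$\Phi(\mu)=T\int_0^1\ell(s\mu/T)\,\frac{ds}s$$

is holomorphic for $\mu/T\in\mathcal O$. Its Taylor terms have the form $\frac1{k!}\int\varphi_k\prod_i\mu(x_i)\,dx_i$, $k\ge1$, with $\varphi_k$ bounded and symmetric. Definitions (1) and (3) give $\mathcal D=\Phi-S$. After the entropy terms cancel, (5) reads

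$$L[\lambda]=\mathbb E\,\partial_{\lambda_t}\Phi(\mu_t). \tag{13}$$

For exponential $w$ and a gentle stimulus, the chain rule gives (9) for this $\mathcal D$ too. So (5) and (6) are the same hypothesis in that case.

**Independent forgetting.** The function $\mu_t/T$ is an average of values of $\lambda$, so it lies in $\mathcal O$ whenever $\lambda$ does. Thus the right side of (13) is regular, with kernels $\varphi_{j+1}(x,y_1,\dots,y_j)\prod_iw(a_i)$. These decay exponentially by the assumption on $w$. Lemma A2 now gives, almost everywhere,

$$h_j(x;a_1,y_1,\dots,a_j,y_j)=\varphi_{j+1}(x,y_1,\dots,y_j)\prod_{i=1}^jw(a_i).$$

For a finite collection $M$ of values, define the symmetric function

$$F(M)=\sum_{\emptyset\ne M'\subset M}\varphi_{\#M'}(M').$$

Let $M$ be obtained from $\eta$ by keeping each sample independently with probability $w(a)$. A given subset survives with probability $\prod_iw(a_i)$, so (12) becomes

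$$h(x;\eta)=\mathbb E\,[F(M,x)-F(M)]. \tag{14}$$

**Normalization.** By Fubini's theorem, for almost every $(y_1,\dots,y_n)$ there are ages tending to zero along which (14) holds for almost every $x$. Since $w(0+)=1$ and each $\varphi_k$ is bounded, the right side of (14) tends to $F(y_1,\dots,y_n,x)-F(y_1,\dots,y_n)$ uniformly in $x$. The absence of instantaneous noise gives

$$\int e^{-F(y_1,\dots,y_n,x)}\,dx=e^{-F(y_1,\dots,y_n)}.$$

Hence the functions $m_n=e^{-F}$ are symmetric and consistent probability densities. The same limit, combined with (4), bounds the increment of $F$ by $C(n+1)$. So $|\log m_n|\le Cn^2$ almost everywhere.

**The prior.** The remaining step is the classical passage from exchangeable predictions to a prior (Hewitt and Savage, 1955; Fortini, Ladelli and Regazzini, 2000). By de Finetti's theorem, there is a random probability measure $Q$, unique in law, with $\mathbb E\,Q^{\otimes n}=m_n\,dx_1\cdots dx_n$ for all $n$.

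For finite $\mathcal X$ this is the required prior. On $[0,1]$, every interval $I$ satisfies

$$\mathbb E\,Q(I)^2\le\|m_2\|_\infty\,{\rm length}(I)^2 .$$

The dyadic histograms of $Q$ therefore form a martingale bounded in $L^2(\mathbb P\otimes dx)$. Its limit is a jointly measurable density of $Q$, and the $m_n$ are the marginal likelihoods of its law.

This prior is admissible by the bound on $\log m_n$, and (14) is the asserted equivalence. The prior is unique because $h$ determines every $m_n$ through the limit of small ages. ∎

## Appendix C. The best memory time

We prove Corollary 4. Let $\bar\theta_t$ be the exponential average of $\theta_t$, so that $\bar Q_t=Q_{\bar\theta_t}$. Put $s=\Omega T$ in the Brownian case and $s=\omega T$ in the periodic case.

The lag term $\mathbb E\,D_{\rm KL}(Q_\theta\|Q_{\bar\theta})$ in (7) is comparable to $\mathbb E(\theta-\bar\theta)^2$. This is a positive increasing function of $s$, since the spectral component at frequency $f$ enters with weight $f^2T^2/(1+f^2T^2)$.

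The memory is empty with probability $e^{-T}$, so the other term in (7) is at least $e^{-T}\,\mathbb E\,D_{\rm KL}(Q_{\bar\theta}\|m_1)$. The last expectation stays away from zero as $s\to0$, because $\theta$ is not constant. Therefore the error can tend to zero only if $s\to0$ and $T\to\infty$.

In this regime, with $a=1/(\nu-1)$,

$$\mathbb E\,\Lambda(Q_{\bar\theta};T)\sim\langle C\rangle T^{-a},\qquad \mathbb E\,D_{\rm KL}(Q_\theta\|Q_{\bar\theta})\sim\kappa T^b .$$

The first relation follows from the hypothesis. For the second, use

$$D_{\rm KL}(Q_\theta\|Q_{\bar\theta})=\tfrac12J(\theta)(\theta-\bar\theta)^2+O(|\theta-\bar\theta|^3).$$

In the periodic case $\theta-\bar\theta=T\dot\theta+O(s^2)$, so $b=2$ and $\kappa=\langle J\dot\theta^2\rangle/2$.

In the Brownian case, represent the past of $\theta$ as a free Brownian motion started at $\theta_t$ and folded into $[-1,1]$. Folding is 1-Lipschitz, and it is the identity near an interior starting point. By dominated convergence, $(\theta-\bar\theta)/\sqrt s$ converges with all its moments to a centered Gaussian of variance $1/2$ independent of $\theta$. So $b=1$ and $\kappa=\langle J\rangle\Omega/4$.

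Finally, with $p=b/(a+b)$,

$$\min_{T>0}\big[\langle C\rangle T^{-a}+\kappa T^b\big]=\Big(\frac{\langle C\rangle}p\Big)^p\Big(\frac\kappa{1-p}\Big)^{1-p}.$$

The minimizer satisfies $T\to\infty$ and $s\to0$. Substituting $b=1$ and $b=2$ gives the two formulas. ∎

## Appendix D. A target in a convex potential

We prove Theorem 5. Rescaling $\theta$ by $\Omega^{-1/4}$ and time by $\Omega^{1/2}$ reduces it to $\Omega=1$, $N=2$. Norms $\|\cdot\|$ below are root mean squares, with the Hilbert–Schmidt norm used for matrices. Define

$$R(s)=\inf_{f\in H^1(\mathcal P;\mathbb R^d)}\Big\{\|\theta-f(\theta)\|^2+\frac1s\|\nabla f(\theta)\|^2\Big\}.$$

**A general lower bound.** We use the optimal bias argument of Young and Westerberg (1971). Suppose the laws of some data satisfy

$$\chi^2(P_{\theta'}\|P_\theta)\le e^{s|\theta-\theta'|^2}-1. \tag{15}$$

For a bounded estimator $\hat\theta$ with mean $f(\theta)$, the Cauchy–Schwarz inequality gives

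$$|f_i(\theta')-f_i(\theta)|^2\le{\rm Var}_\theta(\hat\theta_i)\,\chi^2(P_{\theta'}\|P_\theta).$$

So $f$ is Lipschitz and $|\nabla f_i|^2\le s\,{\rm Var}_\theta(\hat\theta_i)$ almost everywhere. Adding squared bias and variance shows that the Bayes risk is at least $R(s)$. Truncation extends this to all estimators. For a fixed target, (15) holds with $s=N$, and thus

$$R(2)\le{\rm mmse}(2). \tag{16}$$

**The lower bound in the theorem.** Bounds of Cramér–Rao type for filters go back to Bobrovsky and Zakai (1976). We verify (15) by a coupling of the kind used by Arnaudon, Thalmaier and Wang (2006).

By reversibility, the past of the target given $\theta_0=\theta$ is the same diffusion $X$ started at $\theta$. Let $X'$ start at $\theta'$, with the same noise and the extra drift $-\Delta$, where $\Delta=X'-X$. Convexity of $U$ gives $|\Delta_t|\le e^{-t}|\theta-\theta'|$.

The path $X'$, together with the observations of $X$, solves the original equations with noises $W-\int\Delta\,dt$ and $B-\int\Delta\,dt$. These shifts have total energy $2\int_0^\infty|\Delta_t|^2dt\le|\theta-\theta'|^2$. The Girsanov density therefore has second moment at most $e^{|\theta-\theta'|^2}$. So (15) holds with $s=1$, and $e_{\rm opt}\ge R(1)$.

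The static posterior at $N=2$ has a potential with Hessian at least $2I$. The inequality of Brascamp and Lieb (1976) bounds the posterior variance of each $f_i$ by half the posterior mean of $|\nabla f_i|^2$. Klartag and Lehec (2022) use related comparisons between Gaussian observation and the spectrum of the diffusion. By the triangle and Cauchy–Schwarz inequalities,

$${\rm mmse}(2)\le\Big(\|\theta-f\|+\frac{\|\nabla f\|}{\sqrt2}\Big)^2\le\frac32\Big(\|\theta-f\|^2+\|\nabla f\|^2\Big).$$

Hence ${\rm mmse}(2)\le\frac32R(1)\le\frac32e_{\rm opt}$.

**The upper bound.** Averaging the observations with weight $e^{-a}$ gives $\bar\theta+\xi$, where $\xi\sim\mathcal N(0,I/2)$ is independent of the target. Let $b(\cdot)$ be the static posterior mean at $N=2$. It is a gradient, and its Jacobian is twice the posterior covariance, so $0\preceq\nabla b\preceq I$.

Put $\delta=\bar\theta-\theta=-d\bar\theta/dt$ and $v=b(\bar\theta+\xi)-\bar\theta$. The maps $y\mapsto y$ and $y\mapsto\mathbb E\,b(y+\xi)$ are gradients of functions of at most quadratic growth. As in (9), stationarity gives

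$$\mathbb E\,\bar\theta\cdot\delta=\mathbb E\,v\cdot\delta=0 .$$

The error of the estimate $b(\bar\theta+\xi)$ is therefore exactly $\|v\|^2+\|\delta\|^2$, which is the Gaussian form of (7).

The generator $\mathcal L$ of the target has Dirichlet form $\frac12\|\nabla f\|^2$. The variational formula for its resolvent, followed by (16), gives

$$\|\delta\|^2=\mathbb E\,\theta\cdot(\theta-\bar\theta)=\|\theta\|^2-\langle{\rm id},(1-\mathcal L)^{-1}{\rm id}\rangle_{L^2(\mathcal P)}=R(2)\le{\rm mmse}(2).$$

To bound $v$, write

$$v+\tfrac12\delta=\big[b(\theta+\xi)-\theta\big]+\big[b(\bar\theta+\xi)-b(\theta+\xi)-\tfrac12\delta\big].$$

The first bracket has norm $\sqrt{{\rm mmse}(2)}$. The second has norm at most $\|\delta\|/2$, by the bound on $\nabla b$. Since $v$ and $\delta$ are orthogonal,

$$\|v\|^2\le{\rm mmse}(2)+\|\delta\|\sqrt{{\rm mmse}(2)}\le2\,{\rm mmse}(2).$$

The total error is at most $3\,{\rm mmse}(2)$. ∎
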